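# Dynamic Information Manipulation Game with a Suspicious Decision-Maker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controller whose sensor is honest with probability $\alpha\in(0,1)$ and is otherwise run by an information manipulator (IM) who sees the state and may report anything at no cost. For finite partially observable Markov decision processes (POMDPs) started from the stationary law of an ergodic idle action, we prove that the long-run minimax cost exists and is unchanged when the IM must be perfectly undetectable. For stable linear-quadratic-Gaussian (LQG) systems started in stationarity, we find the long-run value and asymptotically optimal strategies among all nonlinear, history-dependent ones. The controller shrinks the Kalman gain by one convex projection and monitors one quadratic score. Whenever the sensor has positive long-run value, the freedom to be detectable is worth $\Theta(\log N)$ to the IM over $N$ stages. In the same systems, an IM with his own quadratic objective, who commits to a design that does not react to the controls, can approach his optimal long-run cost while being detectable in the first report only.

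## 1 Introduction

A decision-maker (DM) who depends on one information channel rarely knows whether it has been compromised. If she trusts the channel, a manipulator can turn her own feedback against her. If she discards it, she loses the benefit of feedback even when nobody interferes.

Liu and Zhu [1] introduced the dynamic information manipulation game (DIMG) to study such manipulators. Their IM replaces the kernel of a POMDP by a simulacrum, subject to a stagewise consistency constraint that preserves the transitions of the hidden state. The DM is certain that the IM is absent. Stealth is assumed on the ground that a single sample cannot reveal its source. Samples accumulate, however, and a DM with the slightest doubt will test them. Two questions then arise. Is stealth in the IM's interest? How should the DM use a channel whose honesty she may never be able to verify?

In this paper, the DM assigns probability $\alpha$ to an honest channel. We impose no detector and no stealth constraint. We consider risk-neutral, undiscounted costs, free manipulation, and a plant that starts in its idle stationary law.

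The analysis has three steps. First, for finite POMDPs with an ergodic idle action, we show that perfect stealth costs a worst-case IM nothing in the long run (Theorem 1). Stealth thus becomes a conclusion about the game.

Second, we solve the stable LQG game (Theorem 2), which is our main result. Let $K$ be the Kalman gain, and let $\mathcal K$ be the convex set of gains that the IM can imitate, defined in (4). The optimal gain is
$$G=\alpha K-\operatorname{Proj}_{(1-\alpha)\mathcal K}(\alpha K),$$
and feedback saves exactly $\|G\|^2$ per stage in the long run, in a seminorm determined by the cost. When this saving is positive, the next term of the $N$-stage value has exact order $\log N$.

Third, we return to the hierarchical form of [1], in which the IM has his own objective and commits to a design. For stable LQG systems and designs that do not react to the controls, his long-run cost is given by a convex envelope of semidefinite programs (Theorem 3).

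Section 2 reviews related work, and Section 3 defines the game. Section 4 proves the three theorems. Section 5 derives the levels of trust below which a sensor is worthless, and Section 6 concludes.

## 2 Related Works

Stealthy attacks are usually optimized against a fixed estimator or controller under a prescribed detectability constraint or penalty. Examples include attacks that preserve the law of the Kalman innovations [2, 3], attacks limited by relative entropy or likelihood [4, 5], and illusory attacks on reinforcement learning [6]. Our Lemma 2 constructs an attack of the first kind. Optimal defenses are usually computed against an adversary who is known to be present [7, 8]. We optimize both sides when his presence is uncertain.

The closest formulation is the one-shot robust trust problem of Dworczak and Smolin [9], where an adviser is truthful with a known probability. They obtain trust regions and thresholds for the usefulness of advice. See [10] for a related static detection game. In a dynamic problem the reports can be tested, and the IM is also constrained by causality. A scalar trust parameter is used in [11] for control with untrusted predictions, and [12] uses approximate Bayesian control under uncertain sensor attacks.

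Convex envelopes and non-revealing play go back to Aumann and Maschler [13], and logarithmic error terms appear in [14]. Renault [15] treats uncontrolled Markov states, while general repeated games need not have a long-run value [16]. Theorem 3 builds on ideas from Bayesian persuasion [17] and its dynamic Gaussian version [18].

Our proofs borrow several further ideas. These are the role of undetectable deviations [19, 20], review strategies [21], sequential maximal coupling [22], and self-adjusting budgets from revenue management [23].

## 3 Information Manipulation Game with a Suspicious Decision-Maker

### 3.1 Lower Level POMDP

The hidden state is $Y_n$ and the DM's action is $A_n$, for $n=0,\dots,N-1$. From stage $1$ on, she receives a report $X_n$. On an honest channel, $(X_{n+1},Y_{n+1})$ has law $Q(\cdot\,|Y_n,A_n)$, with $Y$-marginal $Q^Y$. A policy $\pi$ draws $A_n$ from past actions, reports up to $X_n$, and private randomness. The stage cost $c(Y_n,A_n)$ is not observed. We consider two models.

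**Finite model.** All spaces are finite and $0\le c\le1$. There is a possibly randomized *idle action* whose transition matrix $P$ satisfies $P^k(y,\cdot)\to\mu$ for all $y$, and $Y_0\sim\mu$. Nothing is assumed about the other actions or the observations.

**Linear model.** The state lies in $\mathbb R^d$, the report lies in $\mathbb R^m$, and
$$Y_{n+1}=FY_n+BA_n+w_{n+1},\qquad X_{n+1}=CY_n+v_{n+1}.$$
The pairs $(w_n,v_n)$ are i.i.d. centered Gaussian with positive definite covariance, and $W=\operatorname{Cov}(w_n)$. Since $w_n$ and $v_n$ may be correlated, noisy observation of the current state is also covered. The spectral radius of $F$ is less than one. Write
$$\mathcal L(\Xi)=\sum_{k\ge0}F^k\Xi (F^\top)^k,\qquad \mathcal L^*(\Xi)=\sum_{k\ge0}(F^\top)^k\Xi F^k,\qquad |x|_\Xi^2=x^\top\Xi x .$$
The initial state is $N(0,\Sigma)$ with $\Sigma=\mathcal L(W)$, independent of the noises.

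The cost is $c(y,a)=|y|_D^2+|a|_R^2$ with $D\succeq0$ and $R\succ0$. We add the usual terminal cost $|Y_N|_S^2$, where $S\succeq 0$ is the stabilizing solution of the Riccati equation
$$S=D+F^\top SF-\Omega,\qquad \Omega=L^\top\bar RL,\qquad L=\bar R^{-1}B^\top SF,\qquad \bar R=R+B^\top SB.$$
Stability is needed for a finite average cost when $D\succ0$, because the IM can always send reports that are independent of the noise.

### 3.2 Upper Level Information Manipulation Problem

**Definition 1.** *(Manipulation.)* A manipulation $\theta\in\Theta$ draws $X_n$ from $Y_0,\dots,Y_n$, earlier reports and actions, and private randomness. The state $Y_n$ keeps the conditional law $Q^Y(\cdot\,|Y_{n-1},A_{n-1})$. The honest channel is a particular manipulation, denoted $\theta_0$.

The condition on $Y_n$ is the stagewise consistency of [1]. We write $\mathcal G_n$ for the $\sigma$-algebra of everything drawn up to and including stage $n$.

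**Definition 2.** *(Perfect Stealth.)* A manipulation is perfectly stealthy, written $\theta\in\Theta_s$, if under every policy the DM's history has the same law as under $\theta_0$.

Let $J_N(\pi,\theta)$ be the expected total cost. Fix $\alpha\in(0,1)$ and define
$$V_N=\inf_\pi\sup_{\theta\in\Theta}\big[\alpha J_N(\pi,\theta_0)+(1-\alpha)J_N(\pi,\theta)\big]. \tag{1}$$
This is what the DM can guarantee whatever the IM's objective is. Define $U_N$ in the same way with $\Theta_s$ in place of $\Theta$. Clearly $U_N\le V_N$. Constants in $O(\cdot)$ depend only on the model and on $\alpha$.

## 4 Analysis of the Game

Section 4.1 treats the finite model, and the remaining subsections treat the linear model. In both, the DM uses a score, computable from the reports, that bounds the damage she cannot observe.

### 4.1 Stealth in the Finite Model

Fix $\ell\ge2$ and an $\ell$-stage policy $\pi$. Let $\bar c_0=J_\ell(\pi,\theta_0)/\ell$ and $\bar c_1=\sup_{\theta\in\Theta_s}J_\ell(\pi,\theta)/\ell$.

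**Lemma 1.** *There is a function $s$ of the DM's history such that $|s|\le\ell^2$, $\mathbb E^{\pi\theta_0}s=0$, and*
$$J_\ell(\pi,\theta)\le\ell\bar c_1+\mathbb E^{\pi\theta}s\qquad\text{for all }\theta\in\Theta.$$

**Proof.** Let $h_n$ be the DM's history just before report $n$. Let $q(\cdot|h_n)$ and $q^\theta(\cdot|h_n)$ be the laws of that report under $\theta_0$ and $\theta$, defined arbitrarily on impossible histories. Neither depends on the policy. Put
$$\Delta(\theta)=\sum_{n=1}^{\ell-1}\mathbb E^{\pi\theta}\,d_{TV}\big(q^\theta(\cdot|h_n),q(\cdot|h_n)\big).$$

Modify $\theta$ as follows. Accept each proposed report $x$ with probability $\min\{1,q(x|h_n)/q^\theta(x|h_n)\}$. At the first rejection, send a sample from the normalization of $(q-q^\theta)^+$. Afterwards, sample from $q$.

Acceptance depends only on the DM's history, the proposed report, and fresh randomness. Hence, given $h_n$ and no earlier rejection, the proposal still has law $q^\theta$ and the report has law $q$. The modified manipulation is therefore perfectly stealthy. A rejection occurs with probability at most $\Delta(\theta)$, so $J_\ell(\pi,\theta)\le\ell\bar c_1+\ell\Delta(\theta)$.

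For functions $\psi$ with values in $[0,\ell]$, let
$$s_\psi=\sum_{n=1}^{\ell-1}\Big[\psi(h_n,X_n)-\sum_xq(x|h_n)\psi(h_n,x)\Big].$$
Then $\max_\psi\mathbb E^{\pi\theta}s_\psi=\ell\Delta(\theta)$, and so
$$\max_\theta\min_\psi\big[J_\ell(\pi,\theta)-\mathbb E^{\pi\theta}s_\psi\big]\le\ell\bar c_1 .$$
Manipulations are mixtures of finitely many deterministic rules, and the bracket is affine in each argument. The minimax theorem gives one $\psi$ that works for all $\theta$. Take $s=s_\psi$. ∎

**Theorem 1.** *In the finite model, $V_N/N$ and $U_N/N$ converge to the same limit $v(\alpha)$. For each $N$, some perfectly stealthy manipulation makes the bracket in (1) at least $U_N$ for every policy.*

**Proof.** Choose $k=O(\log\ell)$ with $d_{TV}(P^k(y,\cdot),\mu)\le1/(3\ell^2)$ for all $y$. Divide the horizon into $M=\lfloor N/(k+\ell)\rfloor$ rounds. Each has $k$ idle stages followed by a block of $\ell$ stages.

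In a *trusted* round, the DM runs $\pi$ afresh on the block and records its score $s$. Rounds are trusted until the sum of the scores exceeds $2M$. In later blocks, she runs $\pi$ on reports that she samples from $q$ herself. Call this policy $\hat\pi$.

Condition on the past at the start of a round. The IM's behavior in the block is a manipulation of the $\ell$-stage problem, since what he saw during the idle stages can be generated privately from the block's first state. The law of that state is within $1/(3\ell^2)$ of $\mu$. This gives three bounds on conditional expectations.

- In a trusted block, cost minus score is at most $\ell\bar c_1+1$, by Lemma 1.
- In an untrusted block, the cost is at most $\ell\bar c_1+1$, because sampling from $q$ is a perfectly stealthy manipulation.
- In a trusted block under $\theta_0$, the cost is at most $\ell\bar c_0+1$ and the score is at most $1$.

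The trusted scores sum to at most $2M+\ell^2$. Under $\theta_0$, Kolmogorov's inequality shows that trust is lost with probability at most $\ell^4/M$. Therefore
$$\sup_\theta J_N(\hat\pi,\theta)\le M(k+\ell\bar c_1+3)+\ell^2+k+\ell,$$
$$J_N(\hat\pi,\theta_0)\le M(k+\ell\bar c_0+1)+N\ell^4/M+k+\ell .$$
Letting $N\to\infty$ and optimizing $\pi$ gives $\limsup_N V_N/N\le(U_\ell+k+3)/\ell$. Hence $\limsup_N V_N/N\le\liminf_\ell U_\ell/\ell$, and $U_N\le V_N$ proves the first claim.

Perfect stealth imposes linear constraints on the IM's mixture, so $\Theta_s$ is a polytope. The minimax theorem gives the second claim. ∎

### 4.2 Decision-Maker's Information States

We now turn to the linear model. Write $Y_n=Z_n+\bar Y_n$, where
$$Z_0=Y_0,\quad Z_{n+1}=FZ_n+w_{n+1},\qquad \bar Y_0=0,\quad \bar Y_{n+1}=F\bar Y_n+BA_n .$$
The DM knows $\bar Y_n$. Under every manipulation, $w_{n+1}$ is independent of $\mathcal G_n$ and $Z_n\sim N(0,\Sigma)$.

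Actions that are not square integrable have infinite cost. For all others, completing the square gives
$$J_N(\pi,\theta)=J_N^0+\sum_{n<N}\mathbb E\big[|A_n+LY_n|_{\bar R}^2-|Z_n|_\Omega^2\big],\qquad J_N^0=\operatorname{tr}(S\Sigma)+N\operatorname{tr}(D\Sigma). \tag{2}$$
Here $J_N^0$ is the cost of never acting. We say that the DM *acts on the estimate* $z$ if $A_n=-L(\bar Y_n+z)$. The bracket in (2) is then
$$\lambda_n(z)=|z|_\Omega^2-2z^\top\Omega Z_n .$$

Let $\nu_n$ be the normalized innovations obtained by applying the honest Kalman filter to $X_n-C\bar Y_{n-1}$. Given the actions, reports and innovations determine each other causally. We may therefore let the IM choose $\nu_n$ directly. Under $\theta_0$, the $\nu_n$ are i.i.d. $N(0,I)$, and $\mathbb E[Z_n|\nu_1,\dots,\nu_n]$ equals
$$\hat Z_n=F\hat Z_{n-1}+K_n\nu_n,\qquad \hat Z_0=0. \tag{3}$$
The gains $K_n$ converge geometrically to a limit $K$ [24]. Define
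$$\mathcal K=\{H\in\mathbb R^{d\times m}:\ \mathcal L(HH^\top)\preceq\Sigma\}. \tag{4}$$
This set is compact, convex and symmetric, and it contains $0$ in its interior. The next lemma shows that a perfectly stealthy IM can make any of its elements the correct gain.

**Lemma 2.** *Let $H$ have $d$ rows and any number of columns, with $\mathcal L(HH^\top)\preceq\Sigma$. The IM can generate i.i.d. $N(0,I)$ vectors $\nu_n^\circ$, causally from $Z$ and private randomness, such that $p_n=\mathbb E[Z_n|\nu_1^\circ,\dots,\nu_n^\circ]$ satisfies $p_n=Fp_{n-1}+H\nu_n^\circ$ and $p_0=0$.*

**Proof.** Define $p_n$ by the recursion, and let $\Sigma_n=\sum_{k<n}F^kHH^\top(F^\top)^k\preceq\Sigma$. Suppose that $Z_{n-1}-p_{n-1}$ is $N(0,\Sigma-\Sigma_{n-1})$ and independent of $\nu_1^\circ,\dots,\nu_{n-1}^\circ$. Then $\zeta_n=Z_n-Fp_{n-1}$ is independent of these vectors, with covariance
$$\Pi_n=F(\Sigma-\Sigma_{n-1})F^\top+W=\Sigma-\Sigma_n+HH^\top .$$
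Thus $\Pi_n\succ0$ and $H^\top\Pi_n^{-1}H\preceq I$.

Let $\nu_n^\circ$ be $H^\top\Pi_n^{-1}\zeta_n$ plus independent Gaussian noise of covariance $I-H^\top\Pi_n^{-1}H$. It is standard Gaussian, independent of its predecessors, and $\operatorname{Cov}(\zeta_n,\nu_n^\circ)=H$. Hence $Z_n-p_n=\zeta_n-H\nu_n^\circ$ is independent of $\nu_1^\circ,\dots,\nu_n^\circ$ and has covariance $\Sigma-\Sigma_n$. ∎

Put $\Gamma=\mathcal L^*(\Omega)$, $\langle G,H\rangle=\operatorname{tr}(G^\top\Gamma H)$ and $\|G\|^2=\langle G,G\rangle$. The game is governed by the convex program
$$g=\min_{H\in\mathcal K}\|\alpha K-(1-\alpha)H\|^2 . \tag{5}$$
It is a semidefinite program, since $H\in\mathcal K$ if and only if $\Xi\succeq HH^\top$ and $\mathcal L(\Xi)\preceq\Sigma$ for some $\Xi$.

In Sections 4.3 and 4.4, $H$ denotes a minimizer of (5), and
$$G=\alpha K-(1-\alpha)H,\qquad \kappa=\langle G,H\rangle .$$
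By first-order optimality, $H$ maximizes $\langle G,\cdot\rangle$ over $\mathcal K$. Hence $\kappa\ge0$, and $\kappa>0$ if $g>0$. Slater's condition holds at $0$, so this maximization has a multiplier $\Lambda\succeq0$. With $\Gamma_\Lambda=\mathcal L^*(\Lambda)$, stationarity and complementary slackness give
$$\Gamma G=\Gamma_\Lambda H,\qquad \operatorname{tr}(\Gamma_\Lambda W)=\operatorname{tr}(\Lambda\Sigma)=\operatorname{tr}(H^\top\Gamma_\Lambda H)=\kappa . \tag{6}$$

Finally, define $\eta(t)=gt^2-2\langle G,K\rangle t$ and $\omega(t)=gt^2+2\kappa t$. These will be the honest and the worst-case loss rates of the gain $tG$. Since $g=\alpha\langle G,K\rangle-(1-\alpha)\kappa$,
$$\alpha\eta(t)+(1-\alpha)\omega(t)=g(t-1)^2-g . \tag{7}$$

### 4.3 Decision-Maker's Policy

Consider an epoch of stages $a<n\le b$, and a *level* $t\in[0,2]$ chosen from the innovations up to stage $a$. Starting from $e_a=f_a=0$, the DM computes
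$$e_n=Fe_{n-1}+G\nu_n,\qquad f_n=Ff_{n-1}+H\nu_n,\qquad \varphi_n=\Gamma Fe_n-\Gamma_\Lambda Ff_n,$$
and the score
$$s_n=\sum_{k=a+1}^n\big(t^2|e_k|_\Omega^2+t|f_k|_\Lambda^2+t\kappa\big)+t|\varphi_n|^2 .$$
The next lemma assumes nothing about the law of the reports beyond integrability.

**Lemma 3.** *Let $\theta\in\Theta$, and let $\sigma\in\{a,\dots,b\}$ be random. Suppose that $\{\sigma\ge n\}\in\mathcal G_n$ and that $s_n\mathbf 1_{\{\sigma\ge n\}}$ is integrable for each $n$. Then*
$$\mathbb E\sum_{n=a+1}^{\sigma}\lambda_n(te_n)\le\mathbb Es_\sigma+2\,\mathbb E\Big[\big(|Z_{a+1}|_{\Gamma_\Lambda}^2+|Z_{\sigma+1}|^2\big)\mathbf 1_{\{\sigma>a\}}\Big].$$

**Proof.** By (6), the current report cancels in $\Gamma e_n-\Gamma_\Lambda f_n$, which equals $\varphi_{n-1}$. Since $\Omega=\Gamma-F^\top\Gamma F$ and $\Lambda=\Gamma_\Lambda-F^\top\Gamma_\Lambda F$,
$$\Omega e_n=\Lambda f_n+\varphi_{n-1}-F^\top\varphi_n .$$
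Let $\Psi_n=|Z_n|_{\Gamma_\Lambda}^2-2Z_n^\top\varphi_{n-1}$. Stagewise consistency and (6) give
$$\Psi_n-\mathbb E[\Psi_{n+1}|\mathcal G_n]=|Z_n|_\Lambda^2-\kappa-2Z_n^\top(\varphi_{n-1}-F^\top\varphi_n).$$
Using $-2Z_n^\top\Lambda f_n\le|Z_n|_\Lambda^2+|f_n|_\Lambda^2$, we obtain
$$-2Z_n^\top\Omega e_n\le|f_n|_\Lambda^2+\kappa+\Psi_n-\mathbb E[\Psi_{n+1}|\mathcal G_n].$$
Multiply by $t\mathbf 1_{\{\sigma\ge n\}}$, take expectations, and sum over $n$. The last two terms telescope to $\mathbb E\,t(\Psi_{a+1}-\Psi_{\sigma+1})$. The claim follows from $t\le2$, $\Psi_{a+1}=|Z_{a+1}|^2_{\Gamma_\Lambda}$ and $-\Psi_{\sigma+1}\le|Z_{\sigma+1}|^2+|\varphi_\sigma|^2$. ∎

We also need the honest behavior of an epoch. Let $\ell=b-a$, and call $\xi=s_b-\ell\omega(t)$ the *overdraft*. Under $\theta_0$, conditionally on the innovations up to stage $a$ and uniformly in $a$, $b$ and $t$,
$$\mathbb E\sum_{n=a+1}^b\lambda_n(te_n)=\ell\eta(t)+O(1),\quad \mathbb E\xi=O(1),\quad \mathbb E\xi^4=O(\ell^2),\quad \mathbb E\max_n|\varphi_n|^8=O(\ell). \tag{8}$$
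The first two estimates follow by summing covariances, using (3), (6), the stability of $F$, and $\sum_n|K_n-K|<\infty$. For the third, $s_b$ is a constant plus a quadratic form of bounded operator norm in $m\ell$ independent standard Gaussians. The fourth holds because each $\varphi_n$ is Gaussian with bounded covariance.

Suppose that $g>0$. We define a policy $\pi^*$ by three rules.

1. *Epochs.* Split the stages $1,\dots,N-1$ into epochs $(n_{j-1},n_j]$, each containing half of the remaining stages, rounded up. There are $O(\log N)$ epochs, and the last has one stage. Their lengths satisfy $\ell_j\le3\ell_{j+1}$, and $\ell_i\ge2^{j-i-1}\ell_j$ for $i\le j$.

2. *Levels.* Set $t_1=1$. Let $\tilde\xi_j$ equal the overdraft $\xi_j$ of epoch $j$ if $|\xi_j|\le\ell_{j+1}\omega(1)$, and $0$ otherwise. Repay it by choosing $t_{j+1}\in[0,2]$ with
$$\omega(t_{j+1})=\omega(1)-\tilde\xi_j/\ell_{j+1}.$$
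This is possible because $\omega(0)=0$ and $\omega(2)\ge2\omega(1)$.

3. *Stopping.* Let $T_n$ be the current score $s_n$ plus the final scores of earlier epochs. In epoch $j$, act on $t_je_n$ provided that $T_k\le(N-1)\omega(1)$ for all $k\le n$. Otherwise, and at stage $0$, act on the estimate $0$.

**Lemma 4.** *If $g>0$, then*
$$\sup_{\theta\in\Theta}J_N(\pi^*,\theta)\le J_N^0+N\omega(1)+O(\log N),\qquad J_N(\pi^*,\theta_0)\le J_N^0+N\eta(1)+O(\log N).$$

**Proof.** Apply Lemma 3 to each epoch. Let $\sigma$ be its last stage before stopping, with $\sigma=a$ if there is none. The stopping rule bounds the scores, so the integrability condition holds, and the terms $s_\sigma$ sum to at most $(N-1)\omega(1)$. At most one epoch is interrupted. The remaining terms therefore sum to $O(\log N)+2\,\mathbb E\max_{n\le N}|Z_n|^2$. This is $O(\log N)$, since each $Z_n$ is $N(0,\Sigma)$. The first bound follows.

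Now let the channel be honest, and first ignore the stopping rule. Since $\omega'\ge2\kappa$, we have $|t_{j+1}-1|\le|\tilde\xi_j|/(2\kappa\ell_{j+1})$. By (7),
$$\alpha\ell_{j+1}\big(\eta(t_{j+1})-\eta(1)\big)\le\frac{g\,\xi_j^2}{4\kappa^2\ell_{j+1}}+(1-\alpha)\tilde\xi_j .$$
Also $|\tilde\xi_j-\xi_j|\le\xi_j^2/(\ell_{j+1}\omega(1))$. By (8), the right-hand side of the display has expectation $O(1)$. Without stopping, the total loss is thus at most $N\eta(1)+O(\log N)$.

It remains to bound the effect of stopping. For each epoch $j$ other than the last, define the event
$$E_j=\Big\{|\xi_j|+2\max_{n_{j-1}<n\le n_j}|\varphi_n|^2>\ell_{j+1}\omega(1)\Big\}.$$
By (8), $\mathbb P(E_j)=O(\ell_j^{-2})$. If none of $E_1,\dots,E_j$ occurs, induction gives $T_{n_i}=n_i\omega(1)+\xi_i$ for $i\le j$. Within epoch $i$ we then have
$$T_n\le T_{n_i}+2|\varphi_n|^2\le n_{i+1}\omega(1)\le(N-1)\omega(1).$$
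So the DM has stopped by the end of epoch $j$ with probability $O(\sum_{i\le j}\ell_i^{-2})=O(\ell_j^{-2})$.

The losses $\lambda_n(t_je_n)$ have bounded second moments. By Cauchy–Schwarz, stopping changes the expected loss of epoch $j$ by $O(1)$. The same holds for the last epoch, which has one stage. ∎

### 4.4 Solution to Information Manipulation

**Theorem 2.** *In the linear model, with $g$ given by (5),*
$$U_N=J_N^0-Ng+O(1).$$
*If $g=0$, then $V_N=J_N^0+O(1)$. If $g>0$, there are constants $0<c_1<c_2$ such that, for all large $N$,*
$$c_1\log N\le V_N-(J_N^0-Ng)\le c_2\log N .$$
*The lower bounds hold even if the DM is told which manipulation the IM uses when he is present.*

**Proof.** *Upper bounds.* If $g=0$, the DM never acts. If $g>0$, Lemma 4 and (7) give the bound on $V_N$. For $U_N$, use a single epoch with $t=1$ and no stopping. Under perfect stealth the score has its honest law, so Lemma 3, (7) and (8) give $U_N\le J_N^0-Ng+O(1)$.

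*Lower bounds.* Apply Lemma 2 to $-H$. Fix $\varepsilon\in[0,1]$, and let the IM send
$$\nu_n=(1+\delta_n)\nu_n^\circ,\qquad \delta_n=\frac{\varepsilon}{N-n},\qquad n=1,\dots,N-1 .$$
For $\varepsilon=0$ this is perfectly stealthy. The constants below are uniform in $\varepsilon$.

Work under the mixture in which the channel is honest with probability $\alpha$. The law of $(Z,\nu)$ does not depend on the policy. By (2), the best response acts on
$$m_n=\mathbb E[Z_n|\nu_1,\dots,\nu_n]=\alpha_n\hat Z_n-(1-\alpha_n)f_n^\circ,\qquad f_n^\circ=\sum_{k\le n}F^{n-k}H\frac{\nu_k}{1+\delta_k},$$
where $\alpha_n$ is the posterior probability of honesty. With $e_n=\sum_{k\le n}F^{n-k}G\nu_k$, its total loss is
$$\sum_n\mathbb E\lambda_n(m_n)=\sum_n\mathbb E\lambda_n(e_n)-\sum_n\mathbb E|m_n-e_n|_\Omega^2 . \tag{9}$$

The estimate $e_n$ has total loss $N\eta(1)+O(1)$ on the honest channel. On the manipulated channel, summing covariances gives $\sum_k\omega(1+\delta_k)+O(1)$. By (7), the first sum on the right of (9) is at least
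$$-Ng+2(1-\alpha)(g+\kappa)\,\varepsilon\log N-O(1).$$

For the second sum, write
$$m_n-e_n=(\alpha_n-\alpha)(\hat Z_n+f_n^\circ)+\sum_{k\le n}F^{n-k}\Big[\alpha(K_k-K)+\frac{(1-\alpha)\delta_k}{1+\delta_k}H\Big]\nu_k .$$
The brackets are square summable, so the last term contributes $O(1)$ in total.

On either channel, the log-likelihood ratio up to stage $n$ is a sum of independent terms. These have means $O(\delta_k^2)$ and centered $L^4$ norms $O(\delta_k)$. The posterior is a Lipschitz function of that ratio, so
$$\|\alpha_n-\alpha\|_{L^4}^2=O\Big(\sum_{k\le n}\delta_k^2\Big)=O\Big(\frac{\varepsilon^2}{N-n}\Big).$$
The vectors $\hat Z_n+f_n^\circ$ are bounded in $L^4$. Hence the second sum in (9) is $O(1+\varepsilon^2\log N)$.

Every policy therefore has expected cost at least
$$J_N^0-Ng+\big[2(1-\alpha)(g+\kappa)\varepsilon-O(\varepsilon^2)\big]\log N-O(1).$$
Taking $\varepsilon=0$ bounds $U_N$, and hence $V_N$, from below. If $g>0$, a small fixed $\varepsilon>0$ gives the logarithmic term. ∎

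Against this perfectly stealthy manipulation, the DM's posterior stays at $\alpha$ forever. Her score is needed only to make every other manipulation unprofitable, up to the logarithmic term.

### 4.5 Manipulators with Their Own Objectives

Following [1], let the IM commit to a manipulation and minimize $\mathbb E^{\pi\theta}\sum_{n<N}r(Y_n,A_n)$. Here $r$ is any quadratic form, with $r(y,0)=y^\top R_0y$.

We restrict him to *non-reactive* designs, which draw $\nu_n$ from $Z_0,\dots,Z_n$, earlier innovations and private randomness. Such a design reproduces the known effect of the controls on the reports, but it cannot reward or punish them. The DM knows $\alpha$ and the design. By (2), her best response acts on the conditional mean of $Z_n$ under the mixture. Let $I_N$ be the infimum of the IM's cost.

For $\beta\in[0,1]$, consider pairs $(H,\Xi)$ with $\Xi\succeq HH^\top$ and $\mathcal L(\Xi)\preceq\Sigma$. Let $(\nu_n,\Delta_n)$ be white noise with $\operatorname{Cov}\nu_n=I$, $\operatorname{Cov}(\Delta_n,\nu_n)=H$ and $\operatorname{Cov}\Delta_n=\Xi$. Take the stationary solution of
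$$\begin{aligned}p_n&=Fp_{n-1}+\Delta_n,&\hat Z_n&=F\hat Z_{n-1}+K\nu_n,\\ \bar Y_{n+1}&=F\bar Y_n+BA_n,\quad&A_n&=-L\big(\bar Y_n+\beta\hat Z_n+(1-\beta)p_n\big),\end{aligned} \tag{10}$$
and set
$$\Phi(\beta,H,\Xi)=\operatorname{tr}(R_0\Sigma)+\mathbb E\big[r(\bar Y_0+p_0,A_0)-r(p_0,0)\big].$$
This is affine in $(H,\Xi)$. Thus $u(\beta)=\min_{H,\Xi}\Phi(\beta,H,\Xi)$ is the value of a semidefinite program, and it is continuous in $\beta$. Let $\bar u$ be the largest convex function below $\beta\mapsto(1-\beta)u(\beta)$ on $[0,1]$.

**Theorem 3.** *In the linear model with non-reactive designs, $I_N/N\to\bar u(\alpha)/(1-\alpha)$. This limit is approached by designs under which $\nu_2,\nu_3,\dots$ have their honest law given $\nu_1$.*

**Proof.** *Upper bound.* Take $\beta_1,\beta_2\in(0,1]$ and probabilities $\gamma_1,\gamma_2$ with $\sum_i\gamma_i\beta_i=\alpha$. Partition $\mathbb R^m$ into two sets of standard Gaussian measure $\gamma_i\beta_i/\alpha$. The IM selects set $i$ with probability $\gamma_i(1-\beta_i)/(1-\alpha)$. He draws $\nu_1$ from the Gaussian law conditioned on that set, independently of the state. The DM's posterior is then $\beta_i$.

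Let $(H,\Xi)$ attain $u(\beta_i)$. From stage $2$ on, apply Lemma 2 to $[H,\ (\Xi-HH^\top)^{1/2}]$. It produces standard Gaussian vectors in $\mathbb R^m\times\mathbb R^d$, which must be encoded in $m$-dimensional reports.

Partition $\mathbb R^m$ into cubes $E$ of diameter $\varepsilon$. With their Gaussian measures, $E\times\mathbb R^d$ and $E$ are atomless standard spaces of equal mass, so they are isomorphic up to null sets. The IM reports the image of his vector under these isomorphisms. The reports are i.i.d. $N(0,I)$, determine his vectors, and lie within $\varepsilon$ of their first components.

The posterior therefore stays at $\beta_i$, and the average cost tends to $u(\beta_i)+O(\varepsilon)$. The IM obtains $\sum_i\gamma_i(1-\beta_i)u(\beta_i)/(1-\alpha)+O(\varepsilon)$. By continuity of $u$, the infimum over these designs is $\bar u(\alpha)/(1-\alpha)$.

*Lower bound.* Under the mixture, let $\chi$ indicate that the IM is present. Let $\alpha_n$ be the posterior probability of honesty, and put $q_n=\mathbb E[\chi Z_n|\nu_1,\dots,\nu_n]$. The DM acts on $\alpha_n\hat Z_n+q_n$.

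Write $r(z+y,a)=r(z,0)+r_1(z;y,a)+r(y,a)$, with $r_1$ bilinear in $z$ and $(y,a)$. Multiplied by $1-\alpha$, the IM's expected stage cost is
$$(1-\alpha)\operatorname{tr}(R_0\Sigma)+\mathbb E\big[r_1(q_n;\bar Y_n,A_n)+(1-\alpha_n)r(\bar Y_n,A_n)\big]. \tag{11}$$

The vectors $(\alpha_n,\alpha_n\nu_n,\alpha_n\hat Z_n,q_n,\bar Y_n,A_n)$ have fourth moments bounded uniformly over designs. Indeed, $q_n$ and $\alpha_n\hat Z_n$ are conditional expectations of variables dominated by $|Z_n|$. The pair $(\bar Y_n,A_n)$ is a stable filter of their sum. Finally, $\mathbb E\,\alpha_n|\nu_n|^4$ is $\alpha$ times a Gaussian moment.

Take nearly optimal designs along a sequence attaining $\liminf I_N/N$, and move the time origin to a uniformly random stage. Along a subsequence, these processes converge weakly to a stationary two-sided process, and (11) passes to the limit. Since $\sum_n\mathbb E(\alpha_n-\alpha_{n-1})^2\le1$, the limiting posterior is a random variable $\beta$ that is constant in time, with $\mathbb E\beta=\alpha$. The limit has three properties.

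(i) The terms $q_n-Fq_{n-1}$ are martingale differences. This holds before the limit by stagewise consistency.

(ii) On $\{\beta>0\}$, recover $\nu_n$ and $\hat Z_n$ by dividing by $\beta$. Then $\nu_n$ is $N(0,I)$ given the past, and $\hat Z_n=F\hat Z_{n-1}+K\nu_n$. To see this, pass to the limit in (3), multiplied by $\alpha_n\alpha_{n-1}$, and in the identity
$$\mathbb E[\alpha_n\psi(\nu_n)|\nu_1,\dots,\nu_{n-1}]=\alpha_{n-1}\int\psi\,dN(0,I)$$
for bounded continuous $\psi$. On $\{\beta=0\}$, the limit of $\alpha_n\hat Z_n$ vanishes, because $\mathbb E[|\alpha_n\hat Z_n|^2;\alpha_n<\delta]\le\delta\operatorname{tr}\Sigma$.

(iii) $\mathbb E[q_nq_n^\top|\beta]\preceq(1-\beta)^2\Sigma$. For Lipschitz $\psi\ge0$, Cauchy–Schwarz gives, before the limit,
$$\mathbb E[\psi(\alpha_n)q_nq_n^\top]\preceq\mathbb E[\psi(\alpha_n)(1-\alpha_n)\chi Z_nZ_n^\top].$$
For fixed $j$, replacing $\alpha_n$ by $\alpha_{n-j}$ on the right causes an error that vanishes as $N\to\infty$. Moreover, $\mathbb E[Z_nZ_n^\top|\mathcal G_{n-j},\chi]\to\Sigma$ in $L^1$ as $j\to\infty$, uniformly over designs. The right-hand side therefore tends to $\mathbb E[\psi(\beta)(1-\beta)^2]\Sigma$.

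Condition on $\beta<1$ and put $p_n=q_n/(1-\beta)$. By (i)–(iii), the limit is the stationary solution of (10) for a feasible pair $(H,\Xi)$ depending on $\beta$. When $\beta=0$, we take $H=0$ and independent $\nu_n$. When $\beta=1$, we have $q_n=0$. Hence (11) converges to
$$\mathbb E[(1-\beta)\Phi(\beta,H,\Xi)]\ge\mathbb E[(1-\beta)u(\beta)]\ge\bar u(\alpha),$$
where the last step is Jensen's inequality. ∎

The IM thus uses one report to choose how suspicious the DM will be. No later report gives her any evidence about his presence.

## 5 Impacts of Information Manipulation

We return to the worst-case value (1), and ask how much trust is needed for a sensor to be of any use.

**Continuous state space.** Let $\rho^2$ be the largest eigenvalue of $\Sigma^{-1}\mathcal L(KK^\top)$. Then $\rho$ is the largest steady-state canonical correlation between the uncontrolled state and the honest observation history.

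**Corollary 1.** *In the linear model, feedback has no long-run benefit if $\alpha\le1/(1+\rho)$. If $(F,L)$ is observable, it has a strictly positive benefit for every larger $\alpha$. For $d=m=1$ and $\rho>0$, one may take*
$$G=\Big(\alpha-\frac{1-\alpha}{\rho}\Big)^{+}K .$$

**Proof.** By Theorem 2, the benefit per stage is $g$. The matrix $\alpha K/(1-\alpha)$ lies in $\mathcal K$ exactly when $\alpha\rho\le1-\alpha$, and then $g=0$. Observability gives $\Gamma\succ0$, which yields the converse. In the scalar case, $\mathcal K=[-\sqrt W,\sqrt W]$ and $|K|=\rho\sqrt W$. ∎

For example, take the scalar dynamics of [1], with independent unit-variance noises. The filter error variance $P_\infty$ solves $P_\infty=1+F^2P_\infty/(1+C^2P_\infty)$, and $\rho^2=1-(1-F^2)P_\infty$. The threshold increases to one as $|C|$ decreases to zero. This gives an exact form to the observation in [1] that noisier systems are easier to manipulate.

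For $F=1/2$ and $C=1$, the threshold is about $0.72$. At $\alpha=0.9$, the DM should use about $64\%$ of the Kalman gain, and she keeps about $41\%$ of the benefit of feedback.

**Discrete state space.** Suppose that the kernel of the finite model does not depend on the action. Let $b_n$ be the honest posterior law of $Y_n$. Let $\alpha^*$ be the infimum of $\mu(y)/b_n(y)$ over all stages, all possible honest histories, and all $y$ with $b_n(y)>0$.

**Corollary 2.** *If $\alpha\le\alpha^*$, then $v(\alpha)=\min_a\sum_y\mu(y)c(y,a)$ for every cost function. If $\alpha>\alpha^*$, there is a two-action cost function for which $v(\alpha)$ is strictly smaller than this minimum.*

**Proof.** Suppose that $\alpha\le\alpha^*$. Then $b_n'=(\mu-\alpha b_n)/(1-\alpha)$ is a probability vector. Averaging it over the next honest report gives $b'_{n-1}P$. When $Y_n=y$, the IM can therefore send $x$ with probability
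$$q(x|h_n)\,b_n'(y|h_n,x)\big/(b'_{n-1}P)(y).$$
By induction, the reports have their honest law, and the posterior on the manipulated channel is $b_n'$. Under the mixture, the posterior is $\alpha b_n+(1-\alpha)b_n'=\mu$. No policy improves on a constant action.

Suppose that $\alpha>\alpha^*$. Choose $y$, $n_0$ and $\tau>\mu(y)$ such that $\alpha b_{n_0}(y)>\tau$ with positive probability. Let action $0$ cost $1-\tau$, and let action $1$ cost $\mathbf 1_{\{Y_n\ne y\}}$. The best constant action costs $1-\tau$.

Against a perfectly stealthy IM, the posterior of $y$ is at least $\alpha b_n(y)$. Playing action $1$ when this exceeds $\tau$ saves at least $\mathbb E(\alpha b_n(y)-\tau)^+$. For $n\ge n_0$, condition on the last $n_0$ reports. Jensen's inequality and stationarity bound the saving below by $\mathbb E(\alpha b_{n_0}(y)-\tau)^+>0$. Theorem 1 completes the proof. ∎

## 6 Concluding Remarks

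We have studied information manipulation when the DM is unsure whether the IM is present. In both of our models, a worst-case IM loses nothing in the long run by being perfectly stealthy. In the linear model, we have found the exact long-run value, an explicit defense, and the exact order of the gain from abandoning stealth.

Our results do not cover the manipulation cost or the general utility functions of [1]. Theorem 3 also excludes designs that reward or punish the DM's actions, which would turn the IM's problem into one of dynamic contracting. These extensions remain open.
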